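\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\IF}{\mathrm{IF}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Asymptotic Normality for the\\ Intrinsic Riemannian Cross-covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
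The dependence between two manifold-valued random objects can be measured by transporting their deviations from their Fr\'echet means to one tangent space. Soto, Wang, Huang and Chen showed that the plug-in estimator of the resulting cross-covariance is strongly consistent and asymptotically normal. Their proof builds on the large-sample theory of Fr\'echet means. This paper gives a self-contained proof of about one page. The vectors that the estimator multiplies have sample mean zero. As a result, one use of the fundamental theorem of calculus writes the estimator exactly as an i.i.d.\ average plus a convergent matrix times a centered i.i.d.\ average. Both limit theorems are read off this identity, under weaker moment and boundedness conditions.
\end{abstract}

\section{Introduction}

Directions, shapes and symmetric positive definite (SPD) matrices are often observed in pairs, and one wants to know how the members of a pair vary together. Such data lie on curved spaces, where deviations from two different means belong to two different tangent spaces. \citet{soto} compare the deviations by parallel transport. They obtain a cross-covariance whose trace is constant along the geodesic between the means, and they prove a central limit theorem (CLT) for its plug-in estimator.

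The difficulty in that theorem is that the means are estimated. On a curved space, the error in the means can contribute to the limit law of the covariance. The original proof imports a strong law and a $\sqrt n$-expansion for Fr\'echet means. It then expands each factor of the covariance, multiplies the expansions, and uses the imported rate to discard the quadratic remainders. Consistency of the covariance has a separate proof.

These steps can be merged, because the two factors of the covariance are also the estimating functions of the two means. We use this observation in three ways:
\begin{enumerate}
\item we derive an exact representation of the estimator, with no remainder to bound and no preliminary rate of convergence (Lemma~\ref{lem:exact});
\item we deduce strong consistency, the influence function and asymptotic normality, invoking no probabilistic limit theorem beyond the ordinary strong law, the ordinary CLT and Slutsky's lemma; and
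\item we work under local hypotheses, which also admit unbounded SPD data.
\end{enumerate}
The devices in the proof are classical and are credited in Section~\ref{ss:lit}.

\section{Background}

We fix notation and then place the argument among earlier work. The geometric facts that we use are in \citet{lee}.

\subsection{Riemannian Geometry}

Let $\M$ be a complete, connected, finite-dimensional Riemannian manifold with distance $d$. Its closed bounded sets are compact, by the Hopf--Rinow theorem. We write $\log_m x$ for the initial velocity of the minimizing geodesic $[0,1]\to\M$ from $m$ to $x$, and $\Gamma_m^x$ for parallel transport along it. Both are defined when $x$ is not a cut point of $m$, and there they are smooth in $(m,x)$. Transport is a linear isometry, and
\begin{equation}\label{eq:grad}
\|\log_m x\|=d(m,x),\qquad \grad_m d^2(m,x)=-2\log_m x .
\end{equation}
A Fr\'echet mean of a random point $X$ is a minimizer of $F_X(m)=\E\,d^2(m,X)$. A sample Fr\'echet mean is any measurably chosen minimizer of the corresponding sample average.

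At the footpoint $p$ we fix an orthonormal basis of $T_p\M$. The operator $\vect$ stacks columns, so $\vect(ab^\top)=b\otimes a$. Linear maps carry the operator norm.

\subsection{Related Literature - Covariance}

\citet{pennec} studied the covariance of one random point through its logarithm at the mean. For two random points, \citet{ap} take both logarithms at a common footpoint and prove consistency of their estimator. \citet{pm} use parallel transport to define a covariance between random densities. The definition and the estimator studied here, and the conclusions of the theorems of Section~\ref{s:main}, are due to \citet{soto}. Theirs is the only earlier proof of this CLT that we know.

\subsection{Related Literature - Asymptotics}\label{ss:lit}

Consistency of Fr\'echet means is due to \citet{ziezold} and \citet{bp03}; the first step of our proof is a version of Ziezold's argument. \citet{bp05} obtained a CLT for the mean by expanding its first-order condition. \citet{hlw} allow mass near the cut locus. \citet{pal} shortens their proof by applying an M-estimation theorem, and \citet{naka} treats degenerate Hessians. These last three works concern the mean alone and rest on empirical process theory.

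Stacking the equations of a two-step estimator is an idea of the method of moments; see \citet{newey} and \citet[Section~6]{nm}. Our bound on the averaged derivative is the device of \citet{wald}; compare \citet[Lemma~4.3]{nm}. The general theory first proves consistency of every stacked estimator and then applies a normality theorem for estimating equations. Here the stacked system is solved directly, and consistency of the covariance is a consequence.

\section{Intrinsic Riemannian Cross-covariance}\label{s:main}

Appendix~\ref{app:cov} proves the result of Section~\ref{ss:cov}. Appendix~\ref{app:main} contains the whole proof of the limit theorems of Section~\ref{ss:asym}.

\subsection{Riemannian Covariance}\label{ss:cov}

Let $X,Y$ have finite Fr\'echet functions with unique minimizers $\mu,\nu$, and suppose that
\[
U=\Gamma_\mu^p\log_\mu X,\qquad V=\Gamma_\nu^p\log_\nu Y
\]
are almost surely defined. Put $Z=UV^\top$. The cross-covariance and the covariance at $p$ are
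\[
\Sigma_{X,Y}(p)=\E Z,\qquad \Cov_{X,Y}(p)=\tr\Sigma_{X,Y}(p)=\E\langle U,V\rangle .
\]
For completeness we include the invariance property that motivates this definition.

\begin{theorem}[Footpoint invariance]\label{thm:inv}
If $d(\mu,\nu)<\inj\M$, then $\Cov_{X,Y}(p)$ takes the same value at all points $p$ of the minimizing geodesic from $\mu$ to $\nu$.
\end{theorem}

\subsection{Consistency and Asymptotic Normality}\label{ss:asym}

From now on $p$ is fixed, and it need not lie on that geodesic. Let $(X_i,Y_i)$ be i.i.d.\ copies of $(X,Y)$, and let $\hat\mu,\hat\nu$ be sample Fr\'echet means of the first $n$ observations. The estimator is
\[
\widehat\Sigma_{X,Y}(p)=\frac1n\sum_{i=1}^n
\big(\Gamma_{\hat\mu}^p\log_{\hat\mu}X_i\big)\big(\Gamma_{\hat\nu}^p\log_{\hat\nu}Y_i\big)^\top .
\]
We abbreviate it to $\widehat\Sigma$ and its target to $\Sigma$. A bar denotes an average over the $n$ observations. To let the means vary, define for $s\in T_\mu\M$ and $t\in T_\nu\M$
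\[
u(s)=\Gamma_{\exp_\mu s}^{p}\log_{\exp_\mu s}X,\qquad
v(t)=\Gamma_{\exp_\nu t}^{p}\log_{\exp_\nu t}Y .
\]
Thus $u(0)=U$ and $v(0)=V$.

\begin{assumption}[Regularity conditions]\label{ass}\leavevmode
\begin{enumerate}[label=(B\arabic*)]
\item $F_X$ and $F_Y$ are finite and have unique minimizers $\mu$ and $\nu$.
\item There are $r>0$ and a square-integrable $L=L(X,Y)$ such that, almost surely, $u$ and $v$ are defined for $\|s\|,\|t\|<r$ and satisfy $\|Du(s)\|,\|Dv(t)\|\le L$ there.
\item The Hessians $H_X=\nabla^2F_X(\mu)$ and $H_Y=\nabla^2F_Y(\nu)$ are positive definite.
\end{enumerate}
\end{assumption}

These conditions follow from those of \citet{soto}, as Remark~\ref{rem:hyp} verifies. Set
\[
S=\begin{pmatrix}U\\V\end{pmatrix},\qquad
A_\mu=\E[V\otimes Du(0)],\qquad A_\nu=\E[Dv(0)\otimes U],
\]
\[
A=(A_\mu\ \ A_\nu),\qquad B=\tfrac12\diag\big(\Gamma_\mu^pH_X,\ \Gamma_\nu^pH_Y\big).
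\]

\begin{lemma}[Exact representation]\label{lem:exact}
Under (B1)--(B3), $\E S=0$. Moreover, there are random matrices $K_n$ such that, almost surely, $K_n\to AB^{-1}$ and
\begin{equation}\label{eq:exact}
\vect\widehat\Sigma=\vect\bar Z+K_n\bar S\qquad\text{for all large }n .
\end{equation}
\end{lemma}

Since $\bar Z$ and $\bar S$ are i.i.d.\ averages, the limit theorems follow at once.

\begin{theorem}[Strong consistency]\label{thm:slln}
Under (B1)--(B3), $\widehat\Sigma\to\Sigma$ and $\tr\widehat\Sigma\to\Cov_{X,Y}(p)$ almost surely.
\end{theorem}

\begin{theorem}[$\sqrt n$-asymptotic normality]\label{thm:clt}
Assume (B1)--(B3) and $\E[\|U\|^2\|V\|^2]<\infty$. Put $\xi_i=2\log_\mu X_i$, $\zeta_i=2\log_\nu Y_i$ and
\[
\IF_i=\vect(Z_i-\Sigma)+A_\mu H_X^{-1}\xi_i+A_\nu H_Y^{-1}\zeta_i .
\]
Then, with $\Xi=\Var(\IF_1)$,
\[
\sqrt n\,\vect(\widehat\Sigma-\Sigma)=\frac1{\sqrt n}\sum_{i=1}^n\IF_i+o_p(1)
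\ \xrightarrow{d}\ \mathcal N(0,\Xi).
\]
\end{theorem}

Taking the trace gives the scalar version.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:clt}, $\sqrt n\,(\tr\widehat\Sigma-\Cov_{X,Y}(p))$ converges in law to a centered normal variable with variance $\vect(I)^\top\Xi\vect(I)$.
\end{corollary}

\begin{remark}[The original hypotheses]\label{rem:hyp}
In their Assumption~3.13, \citet{soto} require the following:
\begin{enumerate}[label=(A\arabic*),nosep]
\item $\mu,\nu,p$ lie in a geodesically convex open set $\mathcal U$ that is inside a normal neighborhood of each of its points, with bounds on curvature and injectivity radius;
\item $\|U\|$ and $\|V\|$ have finite second moments;
\item $X,Y\in\mathcal U$ with probability at least $1-\delta$, the argument being applied after truncation;
\item the means are unique, and $F_X,F_Y$ are $C^2$ on $\mathcal U$ with $H_X,H_Y$ positive definite;
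\item $\|U\|$ and $\|V\|$ have finite fourth moments (required only for the CLT);
\item $(m,z)\mapsto\Gamma_m^p\log_mz$ is $C^2$ on $\mathcal U\times\mathcal U$ with bounded first derivatives.
\end{enumerate}
Conditions (A2) and (A4) give (B1) and (B3). By Cauchy--Schwarz, (A5) gives $\E[\|U\|^2\|V\|^2]<\infty$. By (A1), no point of $\mathcal U$ is a cut point of another. After truncation $X,Y\in\mathcal U$ almost surely, so (A6) gives (B2) with a constant $L$.

Without truncation, and for any $\delta$, (B2) follows instead from their standing Assumption~3.1. It places each of the two supports in its own open ball, of finite radius at most $R_0=\frac12\min\{\inj\M,\pi/\sqrt\kappa\}$. Here $\kappa$ is an upper bound on sectional curvature, and $\pi/\sqrt\kappa=\infty$ if $\kappa\le0$. Being compact, each support lies in a ball of radius $R<R_0$. The Fr\'echet mean of a law supported in such a ball lies in that ball \citep[Theorem~2.1]{afsari}. For small $r$, the pairs $(m,x)$ with $d(m,\mu)\le r$ and $x$ in the support of $X$ therefore form a compact set on which $d(m,x)\le2R+r<\inj\M$. The map $\Gamma_m^p\log_mx$ is smooth near this set, so its derivative is bounded on it. The same holds for $Y$.
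\end{remark}

\begin{remark}[The original conclusions]
Theorems~\ref{thm:slln} and~\ref{thm:clt} and Corollary~\ref{cor} thus contain Theorem~3.17, Lemma~3.18, Theorem~3.19 and Corollary~3.20 of \citet{soto}. The vectors $\xi_i,\zeta_i$, left implicit there, are explicit here. Their formula for $A_\nu$ prints the Kronecker factors in the opposite order; the convention $\vect(ab^\top)=b\otimes a$ requires the order above.
\end{remark}

\section{Examples}

Two examples show the scope of (B2). Neither is used in the proofs of Section~\ref{s:main}.

\subsection{Symmetric Positive Definite Matrices}

With the affine invariant metric, the SPD manifold is complete and simply connected, with sectional curvature in $[-c^2,0]$ for some $c>0$. It has no cut points. By Hessian comparison \citep[Chapter~11]{lee}, the eigenvalues of $\frac12\nabla_m^2d^2(m,x)$ lie in $[1,\,1+c\,d(m,x)]$. Suppose that $F_X$ and $F_Y$ are finite. The lower bound makes them strongly convex, which gives (B1) and (B3). The upper bound gives (B2) with $L$ a constant multiple of $1+\|U\|+\|V\|$. Hence Theorem~\ref{thm:clt} holds whenever $\|U\|$, $\|V\|$ and their product are square integrable, with no restriction on the supports.

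\subsection{Circle}

Remark~\ref{rem:hyp} used either the truncation in (A3) or the standing support condition. If both are dropped, the CLT can fail, however small $\delta$ is. The following is proved in Appendix~\ref{app:add}.

\begin{proposition}\label{prop:circle}
Represent $\M=\mathbb R/2\pi\mathbb Z$ by $(-\pi,\pi]$, and take $p=0$, $\mathcal U=(-1,1)$ and $0<\delta<1$. Let $X$ be $0$ with probability $1-\delta$ and uniform on $(-\pi,\pi)$ otherwise, and let $Y=X/4$. This untruncated law satisfies (A1)--(A6), but $\sqrt n(\widehat\Sigma-\Sigma)$ has no centered normal limit.
\end{proposition}

\section{Discussion}

The large-sample theory of the Riemannian cross-covariance reduces to the identity \eqref{eq:exact}. Its proof writes the first-order conditions and the plug-in error as linear functions of the same vector, the error in the means, and then eliminates that vector. This is why no rate for the means and no second derivative of the logarithm is needed. The product $v\otimes u$ can be replaced by any $C^1$ function of $(s,t)$ whose derivative has an integrable bound. For instance, appending $\|u\|^2$ and $\|v\|^2$ gives, under fourth moments, joint normality with the two sample Fr\'echet variances. The delta method then covers the Riemannian correlation when both variances are positive.

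\appendix

\section{Riemannian Covariance Proof}\label{app:cov}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
This is the argument of \citet{soto}, written without a basis. As $p$ moves along the geodesic, $U$ and $V$ are parallel vector fields, so $\langle U,V\rangle$ is constant. Take expectations.
\end{proof}

\section{Consistency and Asymptotic Normality Proofs}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Statements about the sample are almost sure.

\medskip\noindent\textbf{Step 1: the means converge.}
By Minkowski's inequality, $\rho_n(m)=\big(\frac1n\sum_i d^2(m,X_i)\big)^{1/2}$ and $\rho=F_X^{1/2}$ are $1$-Lipschitz. The strong law gives $\rho_n\to\rho$ on a countable dense set, hence everywhere. The sequence $\hat\mu$ is bounded, because $d(\hat\mu,\mu)\le\rho_n(\hat\mu)+\rho_n(\mu)\le2\rho_n(\mu)$. If $m$ is one of its limit points, then
\[
\rho_n(m)\le\rho_n(\hat\mu)+d(m,\hat\mu)\le\rho_n(\mu)+d(m,\hat\mu)
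\]
gives $\rho(m)\le\rho(\mu)$, so $m=\mu$ by (B1). Thus $\hat\mu\to\mu$, and likewise $\hat\nu\to\nu$. In particular $\hat\theta=(\log_\mu\hat\mu,\log_\nu\hat\nu)$ is eventually defined and tends to $0$.

\medskip\noindent\textbf{Step 2: one identity.}
For $\theta=(s,t)$ with $\|\theta\|<r$, stack the two factors and their product into the column
\[
f(\theta)=\big(u(s),\ v(t),\ v(t)\otimes u(s)\big).
\]
The sample means are critical points of the sample Fr\'echet functions, so by \eqref{eq:grad} the first two blocks of $\bar f(\hat\theta)$ vanish. The third block is $\vect\widehat\Sigma$. For large $n$, the fundamental theorem of calculus therefore gives
\begin{equation}\label{eq:ftc}
\begin{pmatrix}0\\ \vect\widehat\Sigma\end{pmatrix}
=\begin{pmatrix}\bar S\\ \vect\bar Z\end{pmatrix}+J_n\hat\theta,
\qquad
J_n=\int_0^1D\bar f(\tau\hat\theta)\,\mathrm d\tau
=:\begin{pmatrix}-B_n\\ A_n\end{pmatrix}.
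\end{equation}

\medskip\noindent\textbf{Step 3: the coefficients converge.}
By (B2), $\|Df(\theta)\|\le L(1+\|U\|+\|V\|+2rL)$, which is integrable by Cauchy--Schwarz. Put $\omega_j=\sup_{\|\theta\|<r/j}\|Df(\theta)-Df(0)\|$ for $j\in\mathbb N$. Since $Df$ is continuous, dominated convergence gives $\E\omega_j\to0$. For each $j$, Step~1 gives $\|J_n-D\bar f(0)\|\le\bar\omega_j$ for large $n$. The strong law, applied to $Df(0)$ and to each $\omega_j$, now yields $J_n\to\E Df(0)$.

The lower block of $\E Df(0)$ is $A$, by the product rule. For the upper block, \eqref{eq:grad} and differentiation under the expectation give, for $s$ near $0$,
\[
\E u(s)=-\tfrac12\,\Gamma_m^p\grad F_X(m),\qquad m=\exp_\mu s .
\]
As $\grad F_X(\mu)=0$, we get $\E U=0$. Differentiate once more at $s=0$, as (B2) permits. The derivative of the transport multiplies the vanishing gradient, so $\E Du(0)=-\frac12\Gamma_\mu^pH_X$. The same argument applies to $v$. Hence $\E S=0$, $A_n\to A$ and $B_n\to B$.

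By (B3), $B$ is invertible, and so is $B_n$ for large $n$. The upper row of \eqref{eq:ftc} then reads $\hat\theta=B_n^{-1}\bar S$. Substituting into the lower row gives \eqref{eq:exact} with $K_n=A_nB_n^{-1}$, where we set $K_n=0$ if this is undefined.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slln}]
In \eqref{eq:exact}, $\bar Z\to\Sigma$ and $\bar S\to0$ by the strong law, while $K_n$ converges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We have $\IF_i=\vect(Z_i-\Sigma)+AB^{-1}S_i$. So \eqref{eq:exact} says that, with probability tending to one,
\[
\sqrt n\,\vect(\widehat\Sigma-\Sigma)=\sqrt n\;\overline{\IF}+(K_n-AB^{-1})\sqrt n\,\bar S .
\]
The pairs $(\IF_i,S_i)$ are i.i.d., centered and square integrable. By the CLT, the first term converges in law to $\mathcal N(0,\Xi)$ and $\sqrt n\,\bar S=O_p(1)$. The second term is therefore $o_p(1)$, and Slutsky's lemma completes the proof.
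\end{proof}

\section{Additional Proofs}\label{app:add}

\begin{proof}[Proof of Proposition~\ref{prop:circle}]
Here $F_X(m)=(1-\delta)m^2+\delta\pi^2/3$. Also $d(m,Y)=|m-Y|$ if $|m|\le3\pi/4$, and $d(m,Y)>|Y|$ otherwise. Hence $\mu=\nu=0$, $\hat\nu=\bar Y$, and $F_Y(m)=m^2+\E Y^2$ on $\mathcal U$. Since $\Gamma_m^p\log_mz=z-m$ on $\mathcal U\times\mathcal U$, conditions (A1)--(A6) hold, and $4\Sigma=\E X^2$.

We lift the sample to the line, as in \citet{hh}. Write $W_i=X_i+2\pi k_i-\hat\mu$, with $k_i\in\{-1,0,1\}$ minimizing $|W_i|$. The quadratic $m\mapsto\frac1n\sum_i(X_i+2\pi k_i-m)^2$ dominates the sample Fr\'echet function and agrees with it at $\hat\mu$, so $\bar W=0$. This holds for every minimizing choice of the $k_i$, so the choice is unique and $W_i=\log_{\hat\mu}X_i$. Let $N$ count the nonzero $k_i$. Then $|\hat\mu-\bar X|\le2\pi N/n$.

Minimality of $\hat\mu$ gives $\overline{W^2}\le\overline{X^2}$, and $|W_i-X_i|\ge\pi$ whenever $k_i\ne0$. Hence
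\[
4\widehat\Sigma=\overline{WX}
=\tfrac12\Big(\overline{W^2}+\overline{X^2}-\overline{(W-X)^2}\Big)
\le\overline{X^2}-\frac{\pi^2N}{2n},
\]
and so
\[
\sqrt n\big(\overline{X^2}-\E X^2\big)-4\sqrt n(\widehat\Sigma-\Sigma)\ \ge\ \frac{\pi^2N}{2\sqrt n}\ \ge\ 0 .
\]
Suppose that $\sqrt n(\widehat\Sigma-\Sigma)$ had a centered normal limit. The two terms on the left would be jointly tight. In every subsequential limit their difference would be nonnegative with mean zero, hence zero. This forces $N=o_p(\sqrt n)$.

It follows that $\sqrt n\,\hat\mu=\sqrt n\,\bar X+o_p(1)$, so the probability of $\{\hat\mu>n^{-1/2}\}$ has a positive limit. On that event, every $X_i<-\pi+n^{-1/2}$ has $k_i=1$. By Chebyshev's inequality, there are $(1+o_p(1))\,\delta\sqrt n/(2\pi)$ such observations. This contradicts $N=o_p(\sqrt n)$.
\end{proof}

\end{document}
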